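\documentclass[aps,prl,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Minimax replica gas estimation of absolute integrals and partition functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Replica gas identities give an absolute partition function $Z$ from several copies of a system and normalized transition functions. Minh found the best weighting of matched pairs of samples for two replicas, and a nearly best weighting for more. We determine the best accuracy of any estimator that uses the values of the integrand and of all sampled transition functions. For two replicas, $n$ trial points and $m$ target draws, the local minimax truncated mean squared error of $\ln Z$ is $1/S-1/n-1/m+O(S^{-4/3})$, uniformly over all systems and sample sizes. Here $S$ is the expected overlap of the target with the pooled transition functions, and Bennett's equation applied to this pool attains the bound. For any number of replicas we find the exact large-sample optimum. In the 2D Ising model with nearby temperatures, pooling halves the exponent of the required sample size.
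\end{abstract}

\maketitle

A Monte Carlo calculation of an integral usually compares it with a reference, and its precision depends on their overlap. For fixed reference densities the theory is well developed. The optimal two-state estimator is due to Bennett \cite{Bennett,MengWong}, and its multistate extension is asymptotically efficient when the base measure is treated as unknown \cite{GVW,Kong,Tan,MBAR}. Micaletto \cite{Micaletto} recently proved finite-sample bounds for these estimators, with a minimax lower bound that matches up to a constant factor.

Adib's replica gas identities \cite{Adib} replace the reference by transition functions centered on samples from other replicas. Minh \cite{Minh} inserted weighting functions into these identities. He minimized the asymptotic variance over the weights for two replicas, and came within an additive term of the minimum for more than two.

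The best weights need not give the best estimator, because they compare each sample with only one center per replica. One can instead pool all the transition functions. Pooling is an established device: it is the balance heuristic of Veach and Guibas \cite{Veach}, studied for random proposals in Ref.~\cite{Medina}, and Fr\"uhwirth-Schnatter \cite{FS} used such mixtures in bridge sampling. Here we find the error of the pooled estimator at all sample sizes and prove that no estimator has a smaller local minimax error, including the leading constant. The usual lower bound, which tilts the base measure \cite{Kong,Micaletto}, does not give this result. The required tilt depends on the random centers and destroys the normalization of the transition functions. Our main step is to construct valid systems that reproduce its effect.

Let $\pi>0$ be integrable on a $\sigma$-finite measure space $(\Omega,dy)$, and write
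\begin{equation}
Z=\int_\Omega \pi(y)\,dy,\qquad \zeta=\ln Z,\qquad p=\pi/Z .
\end{equation}
We begin with two replicas. A \emph{system} consists of $\Omega$, $\pi$, an auxiliary probability law $q$ on $\Omega$, and a jointly measurable transition function $T(y|x)\ge0$ with $\int T(y|x)\,dy=1$. We draw independent \emph{centers} $X_1,\dots,X_\ell$ from $q$. The first $n\le\ell$ of them are \emph{parents}, each of which independently generates a trial point $Y_i\sim T(\cdot|X_i)$. Independently, we draw $W_1,\dots,W_m$ from $p$. The letter $z$ runs over the $n+m$ points $Y_i$ and $W_j$.

Put $G(y)=(n/\ell)\sum_{i=1}^\ell T(y|X_i)$. The \emph{pooled estimator} $\bar\zeta$ is the root of
\begin{equation}\label{eq:est}
\sum_{j=1}^m\frac{G(W_j)}{G(W_j)+m\pi(W_j)e^{-\bar\zeta}}
-\sum_{i=1}^n\frac{m\pi(Y_i)e^{-\bar\zeta}}{G(Y_i)+m\pi(Y_i)e^{-\bar\zeta}}=0,
\end{equation}
and is set to zero if there is no root. Minh's \emph{paired estimator}, in the independent design $\ell=n+m$ of his variance calculation, replaces $G(Y_i)$ by $nT(Y_i|X_i)$ and $G(W_j)$ by $nT(W_j|X_{n+j})$. With $H(g,g')=gg'/(g+g')$, its asymptotic variance is $1/S_{\rm pair}-1/n-1/m$, where $S_{\rm pair}=\E\int H(nT(y|X_1),mp(y))\,dy$. The corresponding pooled quantities are
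\begin{equation}
S=\E\int H\big(G(y),mp(y)\big)\,dy,\qquad
\sigma^2=\frac1S-\frac1n-\frac1m .
\end{equation}

Since $H$ is concave and homogeneous, $0<S_{\rm pair}\le S\le H(n,m)$, and so $\sigma^2\ge0$. For $\ell\ge2$, strict concavity in the first argument gives $S>S_{\rm pair}$ unless $T(y|X_1)$ is nonrandom for almost every $y$. To see the size of the gain, let $r(y)=\E\,T(y|X_1)$ and $h=mp/(mp+G)$. By symmetry $S=n\,\E\,h(Y_1)$. Jensen's inequality in $X_2,\dots,X_\ell$ then gives
\begin{equation}\label{eq:gain}
S\ge\E\left[\left(\frac1n+\frac{r(Y_1)}{m\,p(Y_1)}+\frac{T(Y_1|X_1)}{\ell m\,p(Y_1)}\right)^{-1}\right],
\qquad
S_{\rm pair}=\E\left[\left(\frac1n+\frac{T(Y_1|X_1)}{m\,p(Y_1)}\right)^{-1}\right].
\end{equation}
Thus the ratio $T/p$, which is very large for a local move, is divided by the number of centers.

Because Eq.~(\ref{eq:est}) may have no root, we truncate errors at one.

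\begin{theorem}\label{th:upper}
For every system and all sample sizes, $L=\min(|\bar\zeta-\zeta|,1)$ satisfies
\begin{equation}
(\E L^2)^{1/2}\le\sigma+\frac{40}{S},\qquad
\Pr(L>t)\le3e^{-St^2/128}\quad(t>0).
\end{equation}
\end{theorem}

\begin{proof}
The centers are exchangeable, so we may take the parents to be a uniformly random $n$-subset of them. Let $\E_X$ denote expectation given the centers but not this subset. Maclaurin's inequality says that the average product of $n$ out of $\ell$ nonnegative numbers is at most the $n$th power of their mean. Hence, for bounded $f$, which may depend on the centers,
\begin{equation}\label{eq:mac}
\E_X\exp\sum_z f(z)\le\Big(\int e^f\,G/n\Big)^n\Big(\int e^f p\Big)^m .
\end{equation}
Also $\E_X\sum_zf(z)=\int f\,(G+mp)$. Applying Eq.~(\ref{eq:mac}) to $\lambda f$ and letting $\lambda\to0$ bounds the conditional variance of the sum by $n\Var_{G/n}f+m\Var_pf$.

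Define $\Psi=\sum_j[1-h(W_j)]-\sum_ih(Y_i)$, $D=\sum_zh(z)[1-h(z)]$, and
\[
A=\int H(G,mp)=\int hG=m\int(1-h)p=\int h(1-h)(G+mp).
\]
Then $\E_X\Psi=0$, $\E_XD=A$ and $\E A=S$. Since $h^2G+(1-h)^2mp=hG$, the variance bound gives $\E_X\Psi^2\le A-A^2(1/n+1/m)$. Therefore
\begin{equation}\label{eq:var}
\E\Psi^2\le S^2\sigma^2 .
\end{equation}
For $0\le a\le1$ we have $e^{\lambda a}\le1+a(e^\lambda-1)$, so Eq.~(\ref{eq:mac}) also gives
\[
\E_Xe^{\lambda\Psi}\le e^{A(2\cosh\lambda-2)},\qquad
\E_Xe^{-\lambda D}\le e^{A(e^{-\lambda}-1)} .
\]

Let $A_i$ be $A$ with the $i$th term removed from $G$. The function $H(\cdot,g')$ is increasing and 1-Lipschitz, so $0\le A-A_i\le1$. It is concave and vanishes at zero, so $H(G-g,g')\ge(1-g/G)H(G,g')$, whence $\sum_i(A-A_i)\le A$. A nonnegative function of independent variables with these two properties is called self-bounding, and satisfies $\E e^{\lambda A}\le\exp[(e^\lambda-1)\E A]$ for all real $\lambda$ (Theorem 6.12 of Ref.~\cite{BLM}). Combining the bounds,
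\begin{equation}\label{eq:mgf}
\E e^{\lambda\Psi}\le e^{2S\lambda^2}\quad(|\lambda|\le1),\qquad
\E e^{\lambda(S-D)}\le e^{S\lambda^2}\quad(\lambda\ge0).
\end{equation}
For the first we used $e^{2\cosh\lambda-2}-1\le2\lambda^2$ on $[-1,1]$. For the second we used $a-a^2/2\le1-e^{-a}\le a$ twice.

As a function of $t=\bar\zeta-\zeta$, the left side of Eq.~(\ref{eq:est}) equals $\Psi$ at zero and has derivative at least $e^{-|t|}D$. If $D>2|\Psi|$, it therefore has a unique root, which lies in $(-1,1)$, and $|\Psi|\ge(1-e^{-L})D\ge LD/(1+L)$. If $D\le2|\Psi|$, then $LD\le(1+L)|\Psi|$ holds simply because $L\le1$. In both cases
\begin{equation}\label{eq:det}
LD\le2|\Psi|,\qquad LS\le|\Psi|+L\Delta,\qquad\text{where }\Delta=|\Psi|+(S-D)_+ .
\end{equation}

We may assume $S\ge1$. Taking $|\lambda|=S^{-1/2}$ in Eq.~(\ref{eq:mgf}) and using $a^4\le4.7e^{a}$ for $a\ge0$ gives $\|\Psi\|_4\le3\sqrt S$ and $\|(S-D)_+\|_4\le2\sqrt S$. By Eq.~(\ref{eq:det}), $\|L\|_4\le8/\sqrt S$. A second use of Eq.~(\ref{eq:det}), with Eq.~(\ref{eq:var}), yields
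\[
S\|L\|_2\le\|\Psi\|_2+\|L\|_4\|\Delta\|_4\le S\sigma+40 .
\]
Finally, $L>t$ forces $t<1$ and either $D<S/2$ or $|\Psi|>tS/4$. By Eq.~(\ref{eq:mgf}), these events have probabilities at most $e^{-S/16}$ and $2e^{-St^2/128}$.
\end{proof}

We now ask whether another estimator could do better. Some restriction on its information is necessary, since complete knowledge of the system determines $Z$. The \emph{row} of a point $z$ is
\[
\big(\pi(z),\,T(z|X_1),\dots,T(z|X_\ell)\big),
\]
and the \emph{table} is the labeled list of all $n+m$ rows. An \emph{estimator} is any measurable function of the table. Adib's estimator, the paired estimator and the pooled estimator are examples.

Call a second system, possibly on another space, \emph{$(\rho,\epsilon)$-close} to a given one if $|\zeta'-\zeta|\le\rho$ and the laws $P'$ and $P$ of each individual row satisfy
\[
|P'(E)-P(E)|\le\rho P(E)+\epsilon\qquad\text{for all events }E .
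\]
Since $\epsilon$ may be arbitrarily small, this preserves even the rare overlaps that govern the error. Our main result is the following.

\begin{theorem}\label{th:main}
Take any system and sample sizes with $S\ge1$. Let $\rho=S^{-1/3}$ and $0<\epsilon\le1/m$, and let $R(\tilde\zeta)$ be the supremum of $\E'\min\{(\tilde\zeta-\zeta')^2,1\}$ over all $(\rho,\epsilon)$-close systems. There is an absolute constant $C$ such that
\begin{equation}\label{eq:minimax}
\sigma^2-44\,S^{-4/3}\;\le\;\inf_{\tilde\zeta}R(\tilde\zeta)\;\le\;R(\bar\zeta)\;\le\;\sigma^2+C\,S^{-4/3}.
\end{equation}
The infimum is over all estimators, including those tailored to the given system.
\end{theorem}

The proof uses two lemmas. A \emph{profile} consists of a $\sigma$-finite measure $\nu$ on a space $U$, a positive integrable function $\pi$ on $U$, and a probability kernel $Q(dt|u)$ on $[0,\infty)$ with $\iint t\,Q(dt|u)\,\nu(du)=1$. Put $p=\pi/\int\pi\,d\nu$ and
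\[
\Lambda=\nu(du)\prod_{i=1}^\ell Q(dt_i|u).
\]
The \emph{decoupled table} of the profile has independent rows $(\pi(u),t_1,\dots,t_\ell)$, drawn from $p(u)\Lambda$ for each $W_j$ and from $t_i\Lambda$ for $Y_i$. Every system has a profile, with $U=\Omega$, $\nu=dy$, and $Q(\cdot|y)$ the law of $T(y|X_1)$. Its rows have exactly these laws, but are generally dependent. The first lemma goes in the other direction.

\begin{lemma}\label{le:real}
For every profile and every $\delta>0$, there is a system with partition function $\int\pi\,d\nu$ whose table is within total variation distance $\delta$ of the decoupled table.
\end{lemma}

\begin{proof}
We take many copies of $U$ and let a center act independently on each copy. Let $\tau(u,\cdot)$ be the quantile function of $Q(\cdot|u)$. Give
\[
\Omega'=U\times\{0,\dots,B\}\times(0,1)^{B+1}
\]
the product of $\nu$, the weights $\omega_b$, and Lebesgue measure, where $\omega_0\in(0,1)$ and $\omega_b=(1-\omega_0)/B$ for $b\ge1$. The integrand at $(u,b,\xi)$ is $\pi(u)$, and the auxiliary law is the target law. The third coordinate $\xi$ of a center is then uniform. For such a center put
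\[
F(\xi)=\sum_{b\ge1}\omega_b\int\tau(u,\xi_b)\,\nu(du).
\]
If $F(\xi)\le1$, let the transition density to $(u,b,\cdot)$ be $\tau(u,\xi_b)$ for $b\ge1$ and $[1-F(\xi)]p(u)/\omega_0$ for $b=0$. If $F(\xi)>1$, let it be $p(u)$. It is exactly normalized in both cases.

Let $P^\circ$ be the measure obtained from the joint density of all samples by replacing the transition density with $\tau(u,\xi_b)$ everywhere. It is a probability measure because $\iint\tau\,d\nu\,d\xi_b=1$. Under $P^\circ$, the labels $b$ of the $n+m$ points are independent with law $\omega$. Given distinct labels, the rows computed with $\tau$ involve disjoint sets of variables and the density factorizes, so these rows form the decoupled table.

Given the labels, the coordinates $\xi_b$ of each center are independent under $P^\circ$. They are uniform with at most one exception, whose law does not depend on $B$. By the law of large numbers, $F\to1-\omega_0$ in probability as $B\to\infty$. Consider the event that all labels are distinct and nonzero and that $F\le1$ at every center. Its $P^\circ$-probability is at least $1-(n+m)\omega_0-o(1)$. On this event the true law agrees with $P^\circ$, and the true table agrees with the one computed from $\tau$. Now choose $\omega_0$ small and then $B$ large.
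\end{proof}

\begin{lemma}\label{le:vt}
Let $\Lambda$ come from the profile of a given system, and let $0<\rho\le1$. Suppose that $h(y,t_1,\dots,t_\ell)\in[0,1]$ has mean $h_W$ under the law of each $W$ row and mean $h_Y$ under the law of each $Y$ row, where $y$ is retained as part of the row. Let $I$ be the sum of its variances over all rows. Suppose that for every $\theta\in[0,\rho]$ there are a profile and a map $u\mapsto y$ that preserves $\pi$ and carries its measure $\Lambda_\theta$ to
\begin{equation}\label{eq:tilt}
\frac{1+\theta h}{1+\theta h_Y}\,\Lambda .
\end{equation}
Then, for every estimator and every $\epsilon>0$, the supremum over $(\rho,\epsilon)$-close systems satisfies
\begin{equation}\label{eq:vt}
\sup\E'\min\{(\tilde\zeta-\zeta')^2,\rho^2\}\ge\frac{(h_W-h_Y)^2}{(1+\rho)^4\,(I+40/\rho^2)} .
\end{equation}
\end{lemma}

\begin{proof}
The profile at $\theta$ has $\zeta_\theta=\zeta+\ln[(1+\theta h_W)/(1+\theta h_Y)]$. This function is monotone, its range has length at most $\rho$, and $|d\zeta_\theta/d\theta|\ge|h_W-h_Y|/(1+\rho)^2$.

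Consider the decoupled table, with $y$ revealed in each row. A row in which $h$ has mean $a$ has density $(1+\theta h)/(1+\theta a)\in[1-\rho,1+\rho]$ relative to its law at $\theta=0$. Its Fisher information is
\[
\E_0\frac{(h-a)^2}{(1+\theta h)(1+\theta a)^3}\le\Var_0h ,
\]
so the total information $I(\theta)$ is at most $I$.

For a smooth prior density $w$ vanishing at the endpoints, the van Trees inequality \cite{GillLevit} states that
\[
\int\E_\theta(\tilde\zeta-\zeta_\theta)^2\,w\,d\theta\ge
\frac{\big[\int(d\zeta_\theta/d\theta)\,w\,d\theta\big]^2}{\int I(\theta)\,w\,d\theta+\int w'^2/w\,d\theta}.
\]
Take $w=30\theta^2(\rho-\theta)^2/\rho^5$, for which the last integral is $40/\rho^2$. Apply the inequality to the projection of $\tilde\zeta$ onto the range of $\zeta_\theta$, whose squared error is at most $\min\{(\tilde\zeta-\zeta_\theta)^2,\rho^2\}$. For some $\theta$, the truncated risk on the decoupled table is thus at least the right side of Eq.~(\ref{eq:vt}). For $\delta\le\epsilon$, Lemma~\ref{le:real} realizes this profile by a $(\rho,\epsilon)$-close system and changes the risk by at most $\delta$. Let $\delta\to0$.
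\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We apply Lemma~\ref{le:vt} to $h=mp/(mp+G)$, viewed as a function of $y$ and $t_i=T(y|X_i)$. The tilt in Eq.~(\ref{eq:tilt}) makes the $t_i$ dependent given $y$, whereas a profile requires them to be independent given $u$. However, this particular $h$ is a positive mixture of products:
\begin{equation}\label{eq:laplace}
h=\int_0^\infty e^{-s}\prod_{i=1}^\ell e_{y,s}(t_i)\,ds,\qquad
e_{y,s}(t)=\exp\Big(-\frac{s\,n\,t}{\ell m\,p(y)}\Big).
\end{equation}
We can therefore restore independence by making $s$ a hidden coordinate.

Let $\phi(y,s)=\int e_{y,s}(t)\,Q(dt|y)$, and let $U$ be the disjoint union of $\Omega$ and $\Omega\times(0,\infty)$, with integrand $\pi(y)$ on both parts. On the first part use the measure $dy/(1+\theta h_Y)$ and the original $Q$. On the second use
\[
\nu(dy,ds)=\frac{\theta\,e^{-s}\phi(y,s)^\ell}{1+\theta h_Y}\,dy\,ds,\qquad
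Q(dt|y,s)=\frac{e_{y,s}(t)\,Q(dt|y)}{\phi(y,s)} .
\]
By Eq.~(\ref{eq:laplace}), forgetting the part and the coordinate $s$ gives exactly Eq.~(\ref{eq:tilt}). The integral of $t_1$ against that measure is one, so this is a profile.

Here $h_Y=S/n$ and $h_W=1-S/m$, so $h_W-h_Y=S\sigma^2$. Since $h^2(G+mp)=mph$,
\[
I=mh_W-mh_W^2-nh_Y^2=S(h_W-h_Y)=S^2\sigma^2 .
\]
Use $I^2/(I+a)\ge I-a$, $(1+\rho)^{-4}\ge1-4\rho$ and $\sigma^2\le1/S$. The right side of Eq.~(\ref{eq:vt}) is then at least
\[
\sigma^2-\frac{4\rho}{S}-\frac{40}{\rho^2S^2}=\sigma^2-44S^{-4/3}.
\]

For the upper bound, $S/m$ is the mean of $G/(G+m\pi e^{-\zeta})\in[0,1]$ over a $W$ row. If $\rho\le1/6$, every close system therefore has
\[
S'\ge e^{-\rho}\big[(1-\rho)S-m\epsilon\big]\ge(1-3\rho)S .
\]
Hence $\sigma'^2\le\sigma^2+6S^{-4/3}$, and Theorem~\ref{th:upper} applied to that system gives the claim. If $\rho>1/6$, then $S<216$, and the claim follows from $R\le1$.
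\end{proof}

We next consider $K$ replicas. Auxiliary replica $k=1,\dots,K-1$ has its own $q_k$ and $T_k$, with $\ell_k$ centers and $n_k\le\ell_k$ trial points. These define $G_k$ and $r_k$ as before. Set $G=\sum_{k\ge1}G_k$ and $n=\sum_{k\ge1}n_k$, and let each row contain an entry for every center.

\emph{Theorem~\ref{th:upper} holds unchanged, with constants independent of $K$.} Indeed, Maclaurin's inequality within each replica gives
\begin{equation}\label{eq:macK}
\E_X\exp\sum_zf(z)\le\Big(\int e^fp\Big)^m\prod_{k\ge1}\Big(\int e^f\,G_k/n_k\Big)^{n_k}.
\end{equation}
The arithmetic--geometric mean inequality then gives Eq.~(\ref{eq:mac}), and the rest of the proof is the same. Lemmas~\ref{le:real} and \ref{le:vt} also hold with the same proofs, using a separate $Q_k$, $\tau_k$ and $F_k$ for each replica. If the target draws are divided among the replicas, the leading term of Minh's variance is $1/\sum_kS_{{\rm pair},k}$. Superadditivity of $H$ gives $S\ge\sum_kS_{{\rm pair},k}$.

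For $K>2$ there is more to gain, because each $G_k$ has a known integral and can serve as a control variate, as in Refs.~\cite{OwenZhou,Tan}. Fix the system and positive fractions $\gamma_0=m/M$ and $\gamma_k=n_k/M$, and let $M=n+m\to\infty$. Put $r_0=p$, $\bar r=\sum_{j\ge0}\gamma_jr_j$, $w_k=\gamma_kr_k/\bar r$ and $O_{kl}=\int\bar r\,w_kw_l$. For $k,l\ge1$ and $\eta\ge0$ define
\begin{equation}\label{eq:v}
d_k=O_{k0},\qquad
\Gamma_{kl}=O_{kl}-\sum_{j\ge0}\frac{O_{kj}O_{jl}}{\gamma_j},\qquad
v_\eta=\min_{c\cdot d=1}\big(c^{\top}\Gamma c+\eta|c|^2\big).
\end{equation}
Note that $d_k>0$, that $v_\eta\downarrow v_0$ as $\eta\downarrow0$, and that
\[
c^\top\Gamma c=\sum_{j\ge0}\gamma_j\Var_{r_j}\Big(\sum_{k\ge1}c_kw_k\Big).
\]
As $p>0$, this vanishes only if $\sum_kc_kw_k$ is constant almost everywhere. So $\Gamma$ is positive definite when $r_0,\dots,r_{K-1}$ are linearly independent. In that case take $\eta=0$; otherwise fix any $\eta>0$.

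To form the estimator, set $G_0=m\pi e^{-\bar\zeta}$, $\hat w_k=G_k/(G_0+G)$ and $\hat O_{kl}=M^{-1}\sum_z\hat w_k(z)\hat w_l(z)$. Let $\hat c$ be the minimizer in Eq.~(\ref{eq:v}) computed from $\hat O$, or zero if there is no unique minimizer, and put
\begin{equation}\label{eq:onestep}
\zeta^*=\bar\zeta-\frac1M\sum_{k\ge1}\hat c_k\Big[\sum_z\hat w_k(z)-n_k\Big].
\end{equation}

\begin{theorem}\label{th:K}
Let $R_\kappa(\tilde\zeta)$ be the supremum of $\E'\min\{M(\tilde\zeta-\zeta')^2,\kappa^2\}$ over all $(\kappa M^{-1/2},M^{-1})$-close systems with $K$ replicas.

(i) Every sequence of estimators has $\liminf_{\kappa\to\infty}\liminf_{M\to\infty}R_\kappa(\tilde\zeta)\ge v_0$.

(ii) For every $\kappa$, $\limsup_{M\to\infty}R_\kappa(\zeta^*)\le v_\eta$.

(iii) In the independent paired design, every choice of Minh's weighting functions $\alpha_k$, of either sign, gives an asymptotic variance of at least $v_0/M$ on the given system.
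\end{theorem}

\begin{proof}
For (i) and (iii) we may assume $v_0>0$. A minimizer $c$ at $\eta=0$ satisfies $\Gamma c=v_0d$. Put $f=\sum_{k\ge1}c_kw_k$, $f_j=\int r_jf$ and $x_k=f_k-f_0-v_0$. Since $\sum_{j\ge0}O_{kj}=\gamma_k$, we have $(\Gamma c)_k=\sum_{j\ge0}O_{kj}(f_k-f_j)$. Therefore
\[
O_{k0}\,x_k+\sum_{j\ge1}O_{kj}(x_k-x_j)=0\qquad(k\ge1).
\]
Choosing $k$ with $|x_k|$ maximal shows that all $x_k$ vanish. Thus
\begin{equation}\label{eq:f}
f_k=f_0+v_0\quad(k\ge1),\qquad \Var\sum_zf(z)=Mv_0 .
\end{equation}

(i) Let $a=\sup|f|$ and $h=(a-f)/(2a)$. By Eq.~(\ref{eq:f}), $h$ has the same mean $h_Y$ under every $r_k$ with $k\ge1$. So the measure $(1+\theta h)\,dy/(1+\theta h_Y)$, with the $Q_k$ unchanged, defines a profile. Lemma~\ref{le:vt} with $\rho=\kappa M^{-1/2}$ gives $\liminf_MR_\kappa\ge v_0^2/(v_0+160a^2/\kappa^2)$.

(ii) Take any sequence of close systems. Let $O^\circ$ be $\hat O$ evaluated at the true $\zeta'$ instead of $\bar\zeta$, and let $O^X=\E_XO^\circ$. With $G_0$ now also evaluated at $\zeta'$,
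\[
O^X_{kl}=\frac1M\int\frac{G_kG_l}{\sum_{j\ge0}G_j},
\]
and the integrand is 2-Lipschitz in each $G_j$. For the given system, $\E\int|G_k/n_k-r_k|\to0$ by the law of large numbers and dominated convergence, so $\E O^\circ\to O$. The same limit holds along the close systems, because $O^\circ$ is an average of bounded functions of single rows that are uniformly Lipschitz in $\zeta'$.

By Eq.~(\ref{eq:macK}), the conditional variance of $O^\circ_{kl}$ is at most $1/M$. Replacing one center of replica $j$ changes $O^X_{kl}$ by at most $4n_j/(\ell_jM)$, so its variance is at most $16/M$ by the Efron--Stein inequality. Hence $O^X$ and $O^\circ$ tend to $O$ in probability. Moreover $S'/M\to\sum_kd_k>0$, so Theorem~\ref{th:upper} gives $\bar\zeta-\zeta'=O_P(M^{-1/2})$.

The first two derivatives of $\hat w_k$ in $\bar\zeta$ are bounded, and for $k\ge1$ the first is $\hat w_k\hat w_0$. Consequently $\hat O\to O$ and $\hat c\to c_\eta$ in probability, where $c_\eta$ is the unique minimizer in Eq.~(\ref{eq:v}). Let $V_k$ be the bracket in Eq.~(\ref{eq:onestep}) evaluated at $\zeta'$. A Taylor expansion about $\bar\zeta$, using $\sum_k\hat c_k\hat O_{k0}=1$, gives
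\[
\zeta^*-\zeta'=-\hat c\cdot V/M+O_P(1/M).
\]
We have $\E_XV=0$. For every fixed $c$, Eq.~(\ref{eq:macK}) gives $\E_X(c\cdot V)^2\le Mc^\top\Gamma^Xc$, where $\Gamma^X$ is computed from $O^X$. Since $O^X$ is bounded, $\limsup\E'(c\cdot V)^2/M\le c^\top\Gamma c$. Thus $\sqrt M(\zeta^*-\zeta')=-c_\eta\cdot V/\sqrt M+o_P(1)$. The truncated loss is bounded and Lipschitz, and (ii) follows.

(iii) Put $g_k(x,y)=\alpha_k(y,x)\pi(y)$, scaled by a common constant so that $\sum_k\E g_k(X,Y)=1$, where $X\sim q_k$ and $Y\sim T_k(\cdot|X)$ in the $k$th term. The asymptotic variance is that of the linearized error
\[
\Xi=\sum_{k\ge1}\Big[\,\overline{g_k(X,Y)}-\overline{g_k(X,W)\,T_k(W|X)/p(W)}\,\Big].
\]
Bars denote sample means over the pairs of replica $k$, and the centers in the second mean are not parents. In the covariance of $\Xi$ with $\sum_zf(z)$, the terms $\E[g_k(X,Y)f(Y)]$ cancel, leaving $\sum_k(f_0-f_k)\E g_k(X,Y)=-v_0$. The Cauchy--Schwarz inequality and Eq.~(\ref{eq:f}) give $\Var\Xi\ge v_0/M$.
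\end{proof}

To measure the gain, we take the model used in Refs.~\cite{Adib,Minh}. It has $N$ Ising spins on a periodic square lattice, with $E(x)=-\sum_{\langle k,l\rangle}x_kx_l$ and $\pi=e^{-\beta E}$, and $T$ flips each spin independently with probability $1/N$. We use one auxiliary replica, at inverse temperature $\beta'$. Let $\varphi(\beta)=\lim_NN^{-1}\ln Z(\beta)$, a continuous function computed by Onsager \cite{Onsager}, and put
\[
\chi=\varphi(\beta)+\varphi(\beta')-\varphi(\beta+\beta').
\]
The gain is a birthday effect, as in Ma's coincidence counting \cite{Ma}.

\begin{theorem}\label{th:ising}
Let $\beta>0$ and let $\beta'$ be fixed and sufficiently close to $\beta$. Then $\chi>0$. Take $n=m=\lceil e^{cN}\rceil$ with $c>0$, take $\ell=2n$, and let $N\to\infty$. The error of the paired estimator tends in probability to zero if $c>\chi$ and to infinity if $c<\chi$. For the pooled estimator the same holds with threshold $\chi/2$.
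\end{theorem}

\begin{proof}
The coincidence probability is
\[
C_N=\sum_xp(x)q(x)=\frac{Z(\beta+\beta')}{Z(\beta)Z(\beta')}=e^{-\chi N+o(N)} .
\]
A spin flip changes the energy by at most 8, so $Z(\beta)\ge e^{2\beta N}(1+e^{-8\beta})^N$ and $\varphi(\beta)>2\beta$. Hence $C_N\le\max p$ is exponentially small, and $\chi>0$. At $\beta'=\beta$, the ratio $(\max p)^2/C_N=e^{4\beta N}/Z(2\beta)$ is also exponentially small. By continuity of $\varphi$, both $\max p$ and $\max q$ are at most $C_N^{1/2}$ for $\beta'$ near $\beta$ and $N$ large.

Symmetry of $T$ gives $r\le\max q$, and $1/4\le T(x|x)\le1$. Keeping only the event $Y_1=X_1$ in Eq.~(\ref{eq:gain}),
\[
S\ge\frac{n^2C_N}{4+8nC_N^{1/2}},\qquad S_{\rm pair}\ge\frac{nC_N}{8}.
\]
Above the respective thresholds these diverge, and Theorem~\ref{th:upper} gives convergence. It applies to the paired estimator as well, with $S_{\rm pair}$ in place of $S$. To see this, use the space of pairs $(x,y)$ with base measure $q(dx)\,dy$ and integrand $\pi(y)$, on which $T(y|x)$ is a single fixed density.

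For $0<\delta<1/2$, two independent configurations $X\sim q$ and $W\sim p$ differ in at most $\delta N$ spins with probability at most
\[
C_N\exp\big\{N[8\beta\delta-\delta\ln\delta-(1-\delta)\ln(1-\delta)]\big\}.
\]
The paired estimator uses $n$ such pairs and the pooled estimator uses $2n^2$. Below the respective thresholds, a union bound with small $\delta$ shows that, with probability tending to one, every pair used has $T(W|X)\le N^{-\delta N}$. Now evaluate the estimating equation at $\bar\zeta=\zeta+N$, using $p\ge e^{-(4\beta+1)N}$. Each term of its first sum is at most $N^{-\delta N}e^{(4\beta+2)N}$, and each term of its second sum is at least $\frac12e^{-(4\beta+2)N}$. The left side is negative for large $N$. The root, which exists because $T>0$, therefore exceeds $\zeta+N$.
\end{proof}

These results have limits. They assume independent draws, and the lower bounds concern estimators that use the table. Further structure, such as lattice geometry or reweighting along a temperature ladder, can help on a particular system. For $K>2$ the error bound holds at all sample sizes, but optimality is proved only in the large-sample limit.

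Pooling also has a cost, since a direct implementation evaluates $\ell(n+m)$ transition densities. It needs no additional configurations and no additional energy evaluations. When those are the expensive part of a two-replica calculation, Eq.~(\ref{eq:est}) extracts from the table the best accuracy that can be guaranteed, up to the remainder in Eq.~(\ref{eq:minimax}).

\end{document}
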